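\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\STAT}{\mathsf{STAT}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Separation between\\ $k$-Wise and $(k+1)$-Wise Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-wise statistical query (SQ) asks for the approximate mean of a bounded function of $k$ independent samples. Feldman and Ghazi \cite{FG17} proved that allowing one more sample per query can make learning exponentially easier: distribution-independent PAC learning of hyperplanes in $\F_p^{k+1}$ has $(k+1)$-wise SQ complexity $O_k(\log p)$ and $k$-wise SQ complexity $\Omega_k(p^{1/4})$.

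We give a short and self-contained proof of this theorem. The upper bound follows from one extremal choice of an affine subspace, and the lower bound from one application of the Cauchy--Schwarz inequality. The proof also raises the lower bound to $\Omega(p^{1/3})$, and improves the tolerance that suffices for error $\eps$ from $\eps^{k^{O(k)}}$ to $\Omega_k(\eps^{k+1})$, where the exponent is optimal.
\end{abstract}

\section{Introduction}

In the statistical query model of Kearns \cite{Kea98}, a learner never sees individual examples. It names a bounded function of one example and is told the mean of that function, up to an additive error called the tolerance. Some natural computations, such as solving a system of linear equations, look at several examples together. They are captured by \emph{$k$-wise} queries, in which the function takes $k$ independent examples as its input. This paper concerns how the power of such queries grows with $k$. Following \cite{FG17}, we measure it by the \emph{$k$-wise SQ complexity} of a problem: the least positive integer $m$ for which $m$ $k$-wise queries of tolerance $1/m$ suffice to solve it.

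\subsection{Previous work}

The $k$-wise model is due to Blum, Kalai and Wasserman \cite{BKW03}. For weak learning over a fixed distribution, they showed that $k$-wise queries can be replaced by unary ones at the cost of a factor $O(2^k)$. Feldman \cite{Fel17} proved that distribution-independent learning of lines in $\F_p^2$ has unary SQ complexity $\Omega(p^{1/4})$. Feldman and Ghazi \cite[Theorem~1.1]{FG17} extended this lower bound to $k$-wise queries and hyperplanes in $\F_p^{k+1}$, and gave an efficient $(k+1)$-wise learner for the same class. Theirs is the only proof of the separation that we know of. (Their paper also gives two simulations of $k$-wise queries by unary ones, which we do not revisit.)

The learner in \cite{FG17} selects a rank by comparing ratios of noisy answers with a doubly exponential sequence of thresholds. An inductive lemma, which loses a $k$-th root, then shows that a single subspace holds most of the positive examples. Further estimates show that this subspace has the selected rank and is recovered correctly. The lower bound in \cite{FG17} computes the pairwise correlations of labeled distributions, and converts them into a query bound through two results of \cite{Fel17} on statistical dimension.

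Finding a canonical subspace that covers most of the data is also the main step in recent private \cite{KMMST24} and replicable \cite{NST26} algorithms. These partition the whole sample into independent sets, and are not restricted to $k+1$ examples at a time.

\subsection{Our results}

We prove the separation for the same concept class as \cite{FG17}, with $p^{1/3}$ in place of $p^{1/4}$.

\begin{theorem}\label{thm:main}
Fix an error $\eps\in(0,1/2)$. For each $k\ge1$ and each prime $p$, some class of Boolean functions on $p^{k+1}$ points has the following property. Learning it to error $\eps$ in the distribution-independent PAC model has $(k+1)$-wise SQ complexity $O_k(\log p)$ and $k$-wise SQ complexity $\Omega(p^{1/3})$.
\end{theorem}

\paragraph{Upper bound:}
We keep from \cite{FG17} the idea of reading off the span of positive examples one bit at a time. The simplification is to choose the subspace first, in the analysis, without reference to the oracle's answers. We take a subspace of least rank among those that miss little of the positive mass. Minimality immediately makes it the \emph{majority} span of affinely independent positive tuples of that rank, so each of its bits is the sign of one query. The learner tries every rank and keeps the best result. This removes the inductive lemma and all of the estimates on noisy ratios.

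\paragraph{Lower bound:}
We use the hard distributions of \cite{Fel17,FG17}. We observe that a labeled example can be produced from a random point of the hyperplane without knowing the hyperplane. The labels then drop out, and the only geometric fact needed is the size of the intersection of two hyperplanes. The rest is standard: we answer queries according to a reference distribution \cite{Kea98,BFJ94}, and count the targets that one query can exclude by Cauchy--Schwarz, in the manner of Sz\"or\'enyi \cite{Szo09}. No notion of statistical dimension is needed.

\paragraph{Dependence on the error:}
Our learner makes $O(k^3\log p)$ queries of tolerance $\Omega_k(\eps^{k+1})$. The one analyzed in \cite{FG17} makes $O(k^2\log p)$ queries of tolerance $\eps^{k^{O(k)}}$. Lemma~3.1 of \cite{FG17} also asserts, by an appeal to boosting, that the tolerance can be made linear in $\eps$. We show in Appendix~\ref{app:eps} that this refinement is false for small $\eps$, and that the exponent $k+1$ is necessary. The separation theorem, in which $\eps$ is fixed, is unaffected, and our proof of it does not use the appendix.

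\section{Preliminaries}

We write $D[\phi]$ for the mean of $\phi$ under a distribution $D$, $D^k$ for the $k$-fold product of $D$, and $\ind(E)$ for the indicator of an event $E$.

\begin{definition}
For a distribution $D$ on $X$ and a tolerance $\tau>0$, an oracle $\STAT_D^{(k)}(\tau)$ answers each query $\phi:X^k\to[-1,1]$ with an arbitrary number within $\tau$ of $D^k[\phi]$. We omit the subscript when $D$ is the input distribution.
\end{definition}

\begin{definition}
The \emph{error} of $h:Z\to\{\pm1\}$ on a distribution $D$ over $Z\times\{\pm1\}$ is $\Pr_{(z,b)\sim D}[h(z)\ne b]$. An algorithm \emph{learns a class $\calC$ to error $\eps$} if the following holds for every $f\in\calC$ and every distribution $P$ on $Z$. Given any oracle for the distribution $D$ of $(z,f(z))$ with $z\sim P$, it outputs a hypothesis of error at most $\eps$ on $D$ with probability at least $2/3$.
\end{definition}

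Any other positive constant could replace $2/3$ in Theorem~\ref{thm:main}.

\section{Separation of $(k+1)$-wise from $k$-wise queries}

Throughout, $p$ is a prime, $k\ge1$ and $\ell\ge k+1$. For $a\in\F_p^\ell$ let
\[
H_a\doteq\{z\in\F_p^\ell:\ z_\ell=a_1z_1+\dots+a_{\ell-1}z_{\ell-1}+a_\ell\}.
\]
We identify a set with the function that equals $+1$ on it and $-1$ elsewhere, and put $\calC_\ell\doteq\{H_a:a\in\F_p^\ell\}$. Let $D_a$ be the distribution that gives, with probability $1/2$ each, a uniform point of $H_a$ labeled $+1$ or a uniform point outside $H_a$ labeled $-1$.

\begin{lemma}[$(k+1)$-wise upper bound]\label{lem:upper}
For every $\eps\in(0,1)$, a deterministic algorithm learns $\calC_{k+1}$ to error $\eps$ using $O(k^3\log p)$ queries to $\STAT^{(k+1)}(\tau)$, where
\[
\tau=\tfrac14\,(\eps/2)^{k+1}\,(4k+4)^{-k(k+1)/2}.
\]
\end{lemma}

\begin{lemma}[$k$-wise lower bound]\label{lem:lower}
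Let $\eps<1/2$. Suppose that an algorithm makes at most $q$ queries to $\STAT^{(k)}_{D_a}(\tau)$ and, for every choice of these oracles, has error at most $\eps$ on $D_a$ with probability at least $\sigma$ over its coins and a uniform $a\in\F_p^\ell$. Then
\[
\frac{q}{\tau^2}+\frac1{(1-2\eps)^2}\ \ge\ \sigma\,p^{\ell-k}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows, for the class $\calC_{k+1}$. Its upper bound is Lemma~\ref{lem:upper}, since $\tau$ does not depend on $p$. By Lemma~\ref{lem:lower}, the $k$-wise SQ complexity $m$ satisfies $m^3\ge 2p/3-(1-2\eps)^{-2}$.

Lemma~\ref{lem:lower} also covers weak learning in every dimension. If $1\le t\le(p^{\ell-k}/2)^{1/3}$, then learning $\calC_\ell$ to error $1/2-2/t$ with tolerance $1/t$ takes $q\ge 4t/3-1/16\ge t$ queries. Lemma~3.2 of \cite{FG17} gives this for $t$ of order $p^{(\ell-k)/4}$, under the assumption $k=O(p)$.

\subsection{Upper bound}

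\paragraph{Notation}
Let $n\doteq k+1$, let $H\subseteq\F_p^n$ be the target hyperplane, and let $P$ be the unknown distribution on $\F_p^n$. A \emph{flat} is an affine subspace or the empty set. Its \emph{rank} is the number of points in an affine basis, so $\rk(\emptyset)=0$ and $\rk(H)=n$. A nonempty flat of rank at most $n$ is the affine span of $n$ points, not necessarily distinct, so there are at most $p^{n^2}$ such flats. We give them distinct codes $c(V)\in\{\pm1\}^L$, where $L=\lceil n^2\log_2p\rceil$.

Let $(z_1,b_1),\dots,(z_n,b_n)$ be independent examples. For $0\le r\le n$, let $S_r$ be the affine span of $z_1,\dots,z_r$. Let $E_r$ be the event that these $r$ points are labeled $+1$ and are affinely independent, and put $\pi_r\doteq\Pr[E_r]$. Thus $\pi_0=1$, and on $E_r$ the flat $S_r$ has rank $r$ and lies in $H$.

\paragraph{Learning algorithm}
For each $r$, the learner takes a bitwise majority vote on the code of $S_r$, counting only the tuples that satisfy $E_r$. It then tests the resulting candidates.

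\begin{algorithm}[H]
\caption{Learning a hyperplane by majority}\label{alg}
\begin{algorithmic}[1]
\State For all $r\in[n]$ and $j\in[L]$, ask the query $\phi_{r,j}\doteq\ind(E_r)\cdot c_j(S_r)$. Let $w_{r,j}=+1$ if the answer is positive, and $w_{r,j}=-1$ otherwise.
\State For $r\in[n]$, let $W_r$ be the flat with code $(w_{r,1},\dots,w_{r,L})$, or $\emptyset$ if there is none. Let $W_0=\emptyset$.
\State Estimate the error of each of $W_0,\dots,W_n$ by one query. Output one with the least estimate.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis}
Put $\delta_r\doteq(\eps/2)(4n)^{-r}$, so that $\delta_0\delta_1\cdots\delta_{n-1}=4\tau$. Call a flat $V\subseteq H$ \emph{good} if $P(H\setminus V)\le\delta_{\rk(V)}$. Good flats exist, because $H$ is one.

\begin{proposition}\label{prop:majority}
Let $V$ be a good flat of least rank, and suppose that $r\doteq\rk(V)\ge1$. Then $\pi_r\ge4\tau$ and $\Pr[S_r=V\mid E_r]\ge3/4$.
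\end{proposition}

\begin{proof}
Let $s<r$. On $E_s$, the flat $S_s$ is not good, so the next point falls in $H\setminus S_s$ with probability more than $\delta_s$. Hence
\begin{equation}\label{eq:grow}
\pi_{s+1}\ge\delta_s\pi_s\qquad(0\le s<r),
\end{equation}
and so $\pi_r\ge\delta_0\cdots\delta_{r-1}\ge4\tau$.

Any $r$ affinely independent points of $V$ span $V$. So if $E_r$ holds and $S_r\ne V$, then for some $i\le r$ the point $z_i$ lies in $H\setminus V$, while the other $r-1$ points are positive and affinely independent. For each $i$ these two events are independent, with probabilities at most $\delta_r$ and exactly $\pi_{r-1}$, respectively. By a union bound and \eqref{eq:grow},
\[
\Pr[E_r\text{ and }S_r\ne V]\ \le\ r\,\delta_r\,\pi_{r-1}\ \le\ \frac{r\,\delta_r}{\delta_{r-1}}\,\pi_r\ \le\ \frac{\pi_r}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $V$ be a good flat of least rank $r$. If $r=0$, then $W_0=V$. Otherwise, Proposition~\ref{prop:majority} gives, for every $j$,
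\[
c_j(V)\cdot\E[\phi_{r,j}]\ \ge\ \tfrac34\pi_r-\tfrac14\pi_r\ \ge\ 2\tau,
\]
so $w_{r,j}=c_j(V)$ and $W_r=V$. In both cases $V$ is a candidate, and its error is $P(H\setminus V)\le\eps/2$. The output of Algorithm~\ref{alg} therefore has error at most $\eps/2+2\tau\le\eps$. The number of queries is $nL+n+1=O(k^3\log p)$.
\end{proof}

\subsection{Lower bound}

Let $U$ be the uniform distribution on $\F_p^\ell\times\{\pm1\}$. We first show that a single query distinguishes few of the $p^\ell$ distributions $D_a$ from $U$.

\begin{proposition}\label{prop:squares}
For every $k$-wise query $\phi$, we have $\sum_{a\in\F_p^\ell}\big(D_a^k[\phi]-U^k[\phi]\big)^2\le p^k$.
\end{proposition}

\begin{proof}
Turn a point $y\in\F_p^\ell$ into a random example $T(y)$ as follows. With probability $1/2$, label it $+1$. Otherwise, add a uniform nonzero element of $\F_p$ to its last coordinate and label the result $-1$. If $y$ is uniform on $H_a$ then $T(y)\sim D_a$, and if $y$ is uniform on $\F_p^\ell$ then $T(y)\sim U$.

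Let $\psi(y_1,\dots,y_k)\in[-1,1]$ be the mean of $\phi(T(y_1),\dots,T(y_k))$ over $k$ independent runs of $T$. From now on, expectations are over independent uniform $y_1,\dots,y_k\in\F_p^\ell$. We have
\[
\Delta_a\doteq D_a^k[\phi]-U^k[\phi]=\E[\psi g_a],
\qquad\text{where}\quad g_a\doteq p^k\cdot\ind(y_1,\dots,y_k\in H_a)-1.
\]
The intersection $H_a\cap H_{a'}$ has density $1/p$ if $a=a'$, density $0$ if the hyperplanes are distinct and parallel, and density $1/p^2$ otherwise. In these three cases $\E[g_ag_{a'}]$ equals $p^k-1$, $-1$ and $0$, respectively. Put $M\doteq\sum_a\Delta_a^2$, and let $K$ range over the classes of parallel hyperplanes. By Cauchy--Schwarz and $|\psi|\le1$,
\[
M^2=\Big(\E\Big[\psi\sum_a\Delta_ag_a\Big]\Big)^2
\le\E\Big[\Big(\sum_a\Delta_ag_a\Big)^2\Big]
=p^kM-\sum_K\Big(\sum_{a:\,H_a\in K}\Delta_a\Big)^2\le p^kM.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
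Let the oracle for $D_a$ answer $U^k[\phi]$ whenever this is within $\tau$ of $D_a^k[\phi]$, and answer $D_a^k[\phi]$ otherwise. By averaging, fix the algorithm's coins so that it succeeds for at least $\sigma p^\ell$ values of $a$. Consider its \emph{reference run}, in which every query $\phi$ is answered by $U^k[\phi]$ and which is stopped if it attempts more than $q$ queries.

By Proposition~\ref{prop:squares}, each answer in this run is invalid for at most $p^k/\tau^2$ values of $a$. So for all but at most $qp^k/\tau^2$ values of $a$, the run on $D_a$ is the reference run.

If the reference run outputs a hypothesis $h$, let $\phi_h\doteq b_1h(z_1)$, a query that looks only at the first example. Then $U^k[\phi_h]=0$, whereas $D_a^k[\phi_h]\ge1-2\eps$ whenever $h$ has error at most $\eps$ on $D_a$. By Proposition~\ref{prop:squares} again, this happens for at most $p^k/(1-2\eps)^2$ values of $a$. Hence $\sigma p^\ell\le qp^k/\tau^2+p^k/(1-2\eps)^2$.
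\end{proof}

\appendix

\section{Dependence on the error}\label{app:eps}

We show that the factor $\eps^{k+1}$ in Lemma~\ref{lem:upper} is necessary. If informative examples have probability about $\eps$, then a query sees $k+1$ of them with probability only about $\eps^{k+1}$, and a larger tolerance hides this event.

\begin{proposition}\label{prop:eps}
Let $0<\eps<1/4$ and $\tau\ge2(4\eps)^{k+1}$. Learning $\calC_{k+1}$ to error $\eps$ requires at least $\tau^2(p/12-1)$ queries to $\STAT^{(k+1)}(\tau)$.
\end{proposition}

\begin{proof}
Let $x^*$ be the origin labeled $-1$. Let $D'_a$ draw from $D_a$ with probability $4\eps$, and return $x^*$ otherwise. Its labels agree with $H_a$ whenever $a_{k+1}\ne0$, and so for at least half of all $a$.

Given a $(k+1)$-wise query $\phi$, let $\phi'(x_1,\dots,x_k)$ be the mean outcome of the following experiment. Form $I\subseteq[k+1]$ by including each index independently with probability $4\eps$. If $I=[k+1]$, return $0$. Otherwise, return the value of $\phi$ with $x_1,\dots,x_{|I|}$ in the positions of $I$ and $x^*$ elsewhere. Then
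\[
\big|D_a^k[\phi']-(D'_a)^{k+1}[\phi]\big|\le(4\eps)^{k+1}\le\tau/2.
\]
So a $q$-query learner can be run on $D'_a$ using $q$ queries to $\STAT^{(k)}_{D_a}(\tau/2)$. A hypothesis of error at most $\eps$ on $D'_a$ has error at most $1/4$ on $D_a$. Lemma~\ref{lem:lower} with $\sigma=1/3$ now gives $4q/\tau^2+4\ge p/3$.
\end{proof}

Lemma~3.1 of \cite{FG17} states that $t\log(1/\eps)$ queries of tolerance $\eps/t$ suffice, for some $t=O_k(\log p)$. For every fixed $\eps$, with a constant that depends on $\eps$, this follows from our Lemma~\ref{lem:upper}. It cannot hold uniformly in $\eps$. Indeed, for $\eps=p^{-1/4}$ and large $p$ it would give a learner with $O_k(\log^2p)$ queries, whereas Proposition~\ref{prop:eps} requires $\Omega_k(\sqrt p/\log^2p)$.

\end{document}
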